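# Global Convergence of Modified Rayleigh Quotient Iteration for a Definite Pencil with Indefinite B

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang's modified Rayleigh quotient iteration for the real symmetric problem $Ax=\lambda Bx$ was designed for positive definite $B$. We study it, in exact arithmetic, when $B$ is nonsingular and indefinite and some unknown linear combination of $A$ and $B$ is positive definite. For every initial vector with $(Bx,x)\neq0$, the shifts are real, the sign of $(Bx,x)$ is preserved, and the iteration either meets an eigenvalue exactly or converges to an eigenpair. The normalizing factor of the $k$th step is at most $14(0.995)^k$ times the spread of the spectrum, however close the pencil is to losing definiteness. For pencils with simple eigenvalues, definiteness is also necessary for the shift to be always real. We also obtain a global convergence theorem for ordinary Rayleigh quotient iteration on the same definite pencils, and one for the tridiagonal HR algorithm with Wilkinson's shift when its factorizations exist.

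## 1. INTRODUCTION

We consider the eigenvalue problem

$$Ax=\lambda Bx,$$

where $A$ and $B$ are $n\times n$ real symmetric matrices and $B$ is nonsingular. The pencil $(A,B)$ is called *definite* if $\alpha A+\beta B$ is positive definite for some real $\alpha,\beta$. Definite pencils with indefinite $B$ occur in buckling, in overdamped vibration, and in linear response theory [4].

Rayleigh quotient iteration (RQI) repeats the step

$$\rho_k=\frac{(Ax_k,x_k)}{(Bx_k,x_k)},\qquad (A-\rho_kB)x_{k+1}=\text{const}\cdot Bx_k .$$

For positive definite $B$ it converges from almost every vector, by the theorem of Parlett and Kahan (see [14]) and the work of Batterson and Smillie [2]. Jiang [10] replaced $\rho_k$ by a Ritz value from a two-dimensional Krylov space. His method, MRQI, converges from every vector. The proof uses $B^{1/2}$ to identify MRQI with the QL algorithm with Wilkinson's shift, which converges globally [17] and at a uniform linear rate [7, 9].

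The formulas of MRQI do not contain $B^{1/2}$. We ask whether the method needs $B$ to be positive definite. If $B$ is indefinite, the shift might be complex and the new vector might be impossible to normalize. Moreover, the residual norms which drive the classical proofs are no longer norms. The matrix $B^{-1}A$ is in general nonnormal, and for nonnormal matrices RQI can fail on open sets [3].

Earlier methods for definite pencils avoid this question. One can compute a positive definite combination [8] and reduce to the classical case. The gradient methods in [11, 13] compute eigenvalues next to the definiteness interval. The closest result in spirit is Veselić's globally convergent Jacobi method [15], which transforms the whole matrices. The indefinite analogue of the QR algorithm is the HR algorithm [5, 6], and the general convergence theory that covers it [16] makes assumptions on the shifts and on the conditioning of the accumulated transformations. Banks, Garza-Vargas, and Srivastava [1] obtain a uniform linear rate for nonnormal matrices, with a different shift strategy whose cost grows with the eigenvector condition number. We know of no global convergence theorem for RQI or for Wilkinson's shift on definite pencils with indefinite $B$.

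We prove such theorems here. For MRQI we obtain a linear rate with absolute constants. The new ingredient is a potential (Lemma 2) which shows that the indefinite form becomes almost positive along the iteration at a universal speed.

Section 2 gives the algorithm and the results. The basic theorem is proved in Section 3, and the other results in Section 4. All statements concern exact arithmetic.

## 2. THE ALGORITHM AND THE BASIC THEOREM

Let $(A,B)$ be definite, with $B$ nonsingular and indefinite. Then $A-\sigma B$ is positive or negative definite for some real $\sigma$. The eigenvalues are real and semisimple, and $B$ is definite on each eigenspace. An eigenvalue is of *positive type* if $B$ is positive on its eigenspace. We write $S=\lambda_{\max}-\lambda_{\min}$.

Passing to $(-A,-B)$ if necessary, we may scale any $x_1$ with $(Bx_1,x_1)\ne0$ so that $(Bx_1,x_1)=1$.

**Algorithm I.**

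1. Take $x_1$ with $(Bx_1,x_1)=1$, and set $k=1$.
2. Put $\rho_k=(Ax_k,x_k)$ and $d_k=B^{-1}Ax_k-\rho_kx_k$. If $d_k=0$, stop.
3. Put $c_k=(Bd_k,d_k)$, $t_k=((A-\rho_kB)d_k,d_k)$, and
$$\omega_k=\rho_k-\frac{2c_k^2\operatorname{sign}(t_k)}{|t_k|+\sqrt{t_k^2+4c_k^3}},\tag{1}$$
where $\operatorname{sign}(0)$ may be $1$ or $-1$. If $\omega_k$ is an eigenvalue, stop.
4. Solve $(A-\omega_kB)x_{k+1}=\pm\tau_kBx_k$, choosing $\tau_k>0$ and the sign so that $(Bx_{k+1},x_{k+1})=1$ and $(Bx_{k+1},x_k)\ge0$. Increase $k$ and return to step 2.

This is the MRQI of [10] with tolerance zero. With $\Delta=t_k/(2c_k)$, formula (1) becomes the shift used there. We have cleared denominators because $c_k$ may now vanish when $d_k\neq0$. The algorithm makes no use of $\sigma$.

**Basic Theorem.** *Let $(A,B)$ be definite, with $B$ nonsingular and indefinite, and let $(Bx_1,x_1)=1$.*

1. *Algorithm I does not break down. In step 3 we have $t_k^2+4c_k^3>0$, and the normalization in step 4 is possible. If the algorithm stops, it has found an eigenvalue of positive type.*

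*Suppose that it does not stop. Then:*

2. *With $q=(128/135)^{1/9}<0.995$,*
$$\tau_k\le 14\,S\,q^k\qquad(k\ge1).\tag{2}$$
*For $k\ge2$,*
$$\min_i|\lambda_i-\omega_k|^2\le24S\tau_k,\qquad |(Bd_{k+1},d_{k+1})|\le108S\tau_k .\tag{3}$$
3. *$\rho_k$ and $\omega_k$ converge to an eigenvalue $\lambda_*$ of positive type, and $x_k$ converges to a corresponding eigenvector $z$.*
4. *$\|x_{k+1}-z\|=O(\|x_k-z\|^2)$. The exponent can be replaced by $3$ if $\lambda_*$ is not the midpoint of two other eigenvalues of positive type.*

**Remark 1.** The constants in (2) and (3) do not depend on $n$, on $x_1$, on the eigenvalue gaps, on the conditioning of the eigenvectors, or on the distance to a pencil that is not definite. We do not claim that they are sharp. The constants in part 4 may depend on the pencil and on $x_1$.

**Remark 2.** Since $(Bd_k,d_k)$ is no longer a squared norm, a practical stopping test should use a Euclidean residual, such as

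$$r_j=\frac{\|(A-\omega_jB)x_{j+1}\|}{\|Bx_{j+1}\|}=\tau_j\frac{\|Bx_j\|}{\|Bx_{j+1}\|}.$$

The norms telescope in the product $r_1\cdots r_k$, and $\|B^{-1}\|\,\|Bx_{k+1}\|^2\ge1$. Thus (2) gives

$$\min_{j\le k}r_j\le14\,S\,q^{(k+1)/2}\left(\|Bx_1\|\,\|B^{-1}\|^{1/2}\right)^{1/k}.$$

Among pencils with simple eigenvalues, the hypothesis of definiteness cannot be weakened.

**Theorem 1.** *Let $B$ be nonsingular and indefinite, and let $(A,B)$ have $n$ distinct complex eigenvalues. If $(A,B)$ is not definite, then $t_1^2+4c_1^3<0$ on a nonempty open subset of $\{x_1:(Bx_1,x_1)=1\}$.*

By RQI we now mean Algorithm I with $\omega_k=\rho_k$ in place of (1).

**Theorem 2.** *Under the hypotheses of the basic theorem, the normalization in RQI is always possible. If RQI does not stop, one of the following holds.*

1. *$(\rho_k,x_k)$ converges at least cubically to an eigenpair of positive type.*
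2. *$\rho_k$ converges to the midpoint of two distinct eigenvalues of positive type, and $x_k$ approaches the set $\{(\pm z'\pm z'')/\sqrt2\}$, where $z',z''$ are corresponding $B$-normalized eigenvectors.*

*The second case occurs only for a set of initial vectors of measure zero.*

Next let $T_1$ be symmetric tridiagonal and $J_1=\operatorname{diag}(\pm1)$. The HR algorithm, in its lower triangular form, computes

$$J_kT_k-\omega_kI=H_kL_k,\qquad H_k^TJ_kH_k=J_{k+1},\qquad T_{k+1}=H_k^TT_kH_k,\tag{4}$$

where $L_k$ is lower triangular and $J_{k+1}=\operatorname{diag}(\pm1)$. Wilkinson's shift $\omega_k$ is the eigenvalue of the leading $2\times2$ block of $J_kT_k$ nearer to its $(1,1)$ entry.

**Corollary.** *Let $(T_1,J_1)$ be definite, with $J_1$ indefinite. As long as the factorizations (4) exist with nonsingular $L_k$, Wilkinson's shifts are real, and*
$$|(T_k)_{12}|\le39\,S\,q^{(k-1)/2}\qquad(k\ge3).$$

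**Example 1.** For an overdamped system $Q(\lambda)=\lambda^2M+\lambda C+K$, the matrix $M$ is positive definite and $Q(\sigma)$ is negative definite for some $\sigma$. Take the linearization

$$A=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad B=\begin{bmatrix}C&M\\M&0\end{bmatrix}.$$

The Schur complement of $M$ in $A-\sigma B$ is $-Q(\sigma)$, so the pencil is definite. The basic theorem applies, and no search for $\sigma$ is needed.

**Example 2.** Algorithm I differs from MRQI applied after a reduction to the classical case. Let $A=I$, $B=\operatorname{diag}(-1,10)$, and $x_1=(2,1)^T/\sqrt6$. Algorithm I gives $\omega_1=1/10$, the eigenvalue belonging to $e_2$. For the reversed pencil $(B,A)$, the same initial direction gives the shift $-1$, which belongs to $e_1$. The reduction therefore loses the preservation of type.

## 3. THE PROOF OF THE BASIC THEOREM

Replacing $A$ by $\pm(A-\sigma B)$ transforms the eigenvalues, $\rho_k$, and $\omega_k$ by $\lambda\mapsto\pm(\lambda-\sigma)$. With the corresponding choice of $\operatorname{sign}(0)$, it leaves $x_k$, $\tau_k$, $c_k$, and $S$ unchanged. We therefore assume that **$A$ is positive definite**. The eigenvalues of positive type are then the positive ones. Both signs occur, so $|\lambda_i|\le S$.

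Let $\lambda_i$ run through the distinct eigenvalues. Write $x_1=\sum\xi_{1,i}z_i$, with eigenvectors $z_i$ satisfying $(Bz_i,z_i)=\operatorname{sign}\lambda_i$. Each iterate has the form $x_k=\sum\xi_{k,i}z_i$. For a function $f$ on the spectrum, put

$$\nu_k(f)=\sum_i\nu_{k,i}f(\lambda_i),\qquad \nu_{k,i}=\xi_{k,i}^2\operatorname{sign}\lambda_i .$$

Positive spectral measures are used in this way in [1]. Ours is signed, but $\nu_{k,i}\lambda_i\ge0$, so $\nu_k(\lambda f_1f_2)$ is a positive semidefinite form in $f_1,f_2$. We have

$$\nu_k(1)=1,\quad \nu_k(\lambda)=\rho_k>0,\quad \nu_k((\lambda-\rho_k)^2)=c_k,\quad \nu_k((\lambda-\rho_k)^3)=t_k .$$

When discussing one step we omit the index $k$, mark index $k+1$ by a hat, and put $u=\lambda-\omega$. Step 4 is possible exactly when $\nu(u^{-2})>0$. In that case

$$\tau^{-2}=\nu(u^{-2}),\qquad \hat\nu(f)=\tau^2\nu(f/u^2),\qquad \hat c=\tau^2-(\hat\rho-\omega)^2.\tag{5}$$

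**Lemma 1.** *Let $d\ne0$. Then $t^2+4c^3>0$ and*

$$0<\omega\le2\rho,\qquad \omega\le\tfrac43S,\qquad (\omega-\rho)^2\le|c|.\tag{6}$$

*If $c\neq0$, there are real numbers $\omega'\ne\omega$, $w$, $w'$ such that*

$$\nu(f)=wf(\omega)+w'f(\omega')\tag{7}$$

*for all polynomials $f$ of degree at most $3$. They satisfy $w+w'=1$, $w\ge\frac12$, $|w'|\le w$, and $h:=w'\omega'>0$.*

*Proof.* At least two weights $\nu_i$ are nonzero, so $\nu(\lambda f^2)>0$ for every nonzero $f$ of degree at most $1$. The Gram determinant of $1$ and $\lambda-\rho$ gives $\rho(t+\rho c)>c^2$. If $c\le0$, then

$$t>c^2/\rho+\rho|c|\ge2|c|^{3/2}.$$

Hence $t^2+4c^3>0$ for either sign of $c$, and for $c=0$.

If $c=0$, then $\omega=\rho$ and $\rho^2=\nu(\lambda^2)\le S\rho$, which gives (6).

Let $c\neq0$. The polynomial

$$\pi=(\lambda-\rho)^2-(t/c)(\lambda-\rho)-c$$

satisfies $\nu(\pi)=\nu(\lambda\pi)=0$. Its roots are real and distinct, and (1) is a root nearest to $\rho$. Call the other root $\omega'$. Division by $\pi$ gives the Gauss formula (7). Since $(\omega-\rho)(\omega'-\rho)=-c$, we have $(\omega-\rho)^2\le|c|$.

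From $\rho-\omega=w'(\omega'-\omega)$ and $\omega'-\rho=w(\omega'-\omega)$ we get $|w'|\le|w|$, and so $w\ge\frac12$. Applying (7) to $\lambda(\lambda-\omega')^2$ and $\lambda(\lambda-\omega)^2$ gives $w\omega>0$ and $h>0$. Thus $\rho=w\omega+h>\omega/2>0$. Finally,

$$0\le\nu(\lambda(S^2-\lambda^2))=w\omega(S^2-\omega^2)+h(S^2-\omega'^2)\le w\omega(S^2-\omega^2)+wS^3,$$

because $h\le wS$ when $|\omega'|\le S$. This forces $\omega\le\frac43S$. ∎

For $d\ne0$ define

$$G=\max_{\deg f\le1}\{2\nu(f)-\nu(\lambda f^2)\},\qquad \psi=\min\left\{\frac G\rho,\ \frac5{2\rho^2}\right\}.$$

If $c\ne0$, then $G=w/\omega+w'/\omega'$ by (7). If $c=0$, then $\nu(\lambda-\rho)=\nu(\lambda(\lambda-\rho))=0$, and $G=1/\rho$. Constant $f$ show that always $G\ge1/\rho$, so

$$\rho^{-2}\le\psi\le\tfrac52\rho^{-2}.\tag{8}$$

Put $g=135/128$.

**Lemma 2.** *Suppose that $d\neq0$ and $\omega$ is not an eigenvalue. Then $\nu(u^{-2})>0$, and*

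$$\tau\le2\omega,\qquad \hat\rho\le\tfrac{16}9\omega,\qquad \frac{\omega^2}{\tau^2}\,\hat\psi\ge g\,\psi .$$

*Proof.* The claims are invariant under scaling of $A$, so let $\omega=1$. Put

$$X=\nu(u^{-2}),\quad Y=\nu(u^{-1}),\quad M=\nu(\lambda u^{-2})=X+Y,\quad \Gamma=X-Y=M-2Y .$$

If $c\ne0$, put $s=1/(\omega'-1)$ and $K=s^2\rho^2/h$. In the form $\nu(\lambda f_1f_2)$, the polynomials $1-su$ and $su$ are orthogonal, with squared lengths $w$ and $h$. Their products with $1/u$ are $Y+w-s$ and $s\rho$. Bessel's inequality gives

$$M\ge(Y+w-s)^2/w+K .$$

If $c=0$, the same inequality holds with $w=1$ and $s=K=0$, by the Cauchy–Schwarz inequality for $1/u$ and $1$. Consequently, for every real $a$,

$$M-2aY\ge a(2-a)w+K-2as .\tag{9}$$

When $c\neq0$ we have $\rho=w+h$, so in all cases $K\ge4ws^2\ge2s^2$. Taking $a=\frac12$ gives

$$X\ge\tfrac38+2s^2-s\ge\tfrac14 .$$

Thus the step is possible, $\tau\le2$, and $\hat\rho=M/X$. Taking $a=1$ gives

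$$\Gamma\ge\Gamma_0:=w+K-2s .$$

Use $f=1-u/\rho$ in the definition of $\hat G$. Then

$$X\hat G\ge2X-\frac{2Y}\rho-\left(M-\frac{2(1+Y)}\rho+\frac1\rho\right)=\Gamma+\frac1\rho .$$

Also $\Gamma=X(2-\hat\rho)$ and $\hat\rho^2(2-\hat\rho)\le32/27$, so $\frac52X/\hat\rho^2\ge2g\Gamma$. Hence

$$X\hat\psi\ge\min\left\{\frac{1+\rho\Gamma}{\rho\hat\rho},\ 2g\Gamma\right\}.\tag{10}$$

We distinguish four cases. In the first three we prove

$$\text{(i) } M\ge\tfrac{16}7Y,\qquad \text{(ii) } 1+\rho\Gamma_0\ge\tfrac{15}8G,\qquad \text{(iii) } \rho\Gamma_0\ge\tfrac12G .$$

Here (i) says that $\hat\rho\le\frac{16}9$. Since $\frac{15}8\cdot\frac9{16}=g$, (10) then gives $X\hat\psi\ge gG/\rho\ge g\psi$.

For $c\neq0$ put $\theta=1/\omega'$ and $v=w'/s^2$. Then

$$s=\frac\theta{1-\theta},\qquad \rho=1+vs,\qquad G=w+w'\theta=1-\theta vs,\qquad K=\frac{\theta\rho^2}v .$$

Using $\theta s=s-\theta$, we find $\Gamma_0=G+\theta(1/v-2)$. Using also $s(G-\theta)=w\theta$, we obtain

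$$1+\rho\Gamma_0=2G+\theta\left(wv+\frac1v+s-2\right).\tag{11}$$

*Case 1: $c=0$.* Here $\rho=G=\Gamma_0=1$, and (i) follows from (9) with $a=\frac87$.

*Case 2: $\omega'<0$.* Now $w',\theta,s,v$ are negative and $G>1$. Again (9) with $a=\frac87$ gives (i). By (11), $1+\rho\Gamma_0\ge2G$, which gives (ii) and (iii).

*Case 3: $\omega'>1$.* Now $0<\theta<1$, $\frac12\le w<1$, and $s,v>0$. Also $K=\theta(1+vs)^2/v\ge4\theta s$. By (9) with $a=\frac87$,

$$M-\tfrac{16}7Y\ge\tfrac{24}{49}+4\theta s-\tfrac{16}7s=\frac{4(49\theta^2-34\theta+6)}{49(1-\theta)}>0 .$$

Next, $G\ge(1+\theta)/2$ and $wv+1/v\ge\sqrt2>\frac75$. By (11),

$$1+\rho\Gamma_0-\tfrac{15}8G\ge\frac{1+\theta}{16}+\theta s-\tfrac35\theta=\frac{123\theta^2-48\theta+5}{80(1-\theta)}>0 .$$

Both quadratics have negative discriminant. For (iii),

$$\rho\Gamma_0-\tfrac12G\ge\left(w+\frac{1-w}\theta\right)(w+4\theta s-2s)-\frac{w+(1-w)\theta}2 .$$

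For fixed $\theta$ the right side is concave in $w$. At $w=\frac12$ and $w=1$ it equals, respectively,

$$\frac{(1+\theta)(1-3\theta)^2}{4\theta(1-\theta)}\qquad\text{and}\qquad\frac{8\theta^2-5\theta+1}{2(1-\theta)} .$$

Both values are nonnegative, so (iii) holds.

*Case 4: $0<\omega'<1$.* Now

$$0<w'\le\tfrac12,\qquad -s>1+\omega',\qquad h\le\tfrac12\omega',\qquad \tfrac12(1+\omega')\le\rho<1 .$$

By (9) with $a=4$ we have $M\ge8Y$, that is, $\hat\rho\le\frac87$. Moreover,

$$\begin{aligned}\rho+\rho^2\Gamma&\ge\rho+\rho^2(w-2s)+\frac{\rho^4s^2}h\\&\ge\frac{1+\omega'}2+\frac58(1+\omega')^2+\frac{(1+\omega')^6}{8\omega'}\ge\frac{15+29\omega'+1/\omega'}8>\frac{25}8 .\end{aligned}$$

In particular $\rho^2\Gamma>2$. By (10) and (8),

$$X\hat\psi\ge\rho^{-2}\min\{\tfrac{175}{64},4g\}\ge\tfrac52g\rho^{-2}\ge g\psi .\qquad∎$$

In the next three lemmas we assume that the algorithm does not stop. Lemma 2 and (8) give

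$$N_{jk}:=\prod_{l=j}^{k-1}\frac{\omega_l^2}{\tau_l^2}\ge\frac25\,g^{k-j}\frac{\rho_k^2}{\rho_j^2}\qquad(j\le k).\tag{12}$$

This growth makes $\nu_k$ almost positive.

**Lemma 3.** *Let $k\ge2$ and $\varepsilon=\min_{2\le j\le k}\rho_jg^{(j-k)/3}$. Let $F\ge0$ be defined on the spectrum and at $0$. Suppose that $\Lambda\ge0$ and $(F(\lambda_i)-F(0))/\lambda_i\ge-\Lambda$ for all $i$. Then*

$$\nu_k(F)\ge-\frac52\left(\frac\varepsilon{\rho_k}\right)^2\max\{F(0),\varepsilon\Lambda\}.$$

*Proof.* Let $j$ attain the minimum, and put $R(\lambda)=\prod_{l=j}^{k-1}(1-\lambda/\omega_l)^{-2}$. For $j\le l<k$ we have $2\omega_l\ge\rho_{l+1}\ge\varepsilon$. Hence $R(\lambda_i)\le1$ if $\lambda_i<0$, and $R(\lambda_i)\ge1$ if $0<\lambda_i\le\varepsilon$. By (5),

$$N_{jk}\,\nu_k(F)=\nu_j(RF)=F(0)+\sum_i\nu_{j,i}\lambda_i\,\frac{R(\lambda_i)F(\lambda_i)-F(0)}{\lambda_i}.$$

The quotient is at least $-\Lambda$ when $\lambda_i\le\varepsilon$, and at least $-F(0)/\varepsilon$ when $\lambda_i>\varepsilon$. The coefficients $\nu_{j,i}\lambda_i$ are nonnegative and sum to $\rho_j$. Finally, (12) gives $\rho_j/N_{jk}\le\frac52\varepsilon^3/\rho_k^2$. ∎

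The next lemma adapts the estimate of Hoffmann and Parlett [9] to a signed measure.

**Lemma 4.** *Let $k\ge3$ and $E\ge\tau_{k-1}\tau_{k-2}$. There is a polynomial $\ell=1+b(\lambda-\rho_k)$ such that*

$$|b|\le E^{-1/2},\qquad \nu_k(u^2\ell^2)\le E/\sqrt2 .$$

*Proof.* If $c=0$, then $\nu(u^2)=0$ and we take $b=0$. Otherwise put $D=\omega'-\omega$. By (7), $c=ww'D^2$ and $\nu(u^2)=w'D^2$. So $b=0$ also works when $c<0$.

Let $c>0$, so that $w'>0$. Put $\varphi=(\lambda-\omega_{k-1})(\lambda-\omega_{k-2})$. Since $\varphi-\pi$ has degree at most $1$, (5) and (7) give

$$E^2\ge\tau_{k-1}^2\tau_{k-2}^2=\nu(\varphi^2)=\nu(\pi^2)+\nu((\varphi-\pi)^2)\ge\nu(\pi^2).$$

Put $y=\omega'-\rho=wD$. The polynomial $u\ell-b\pi$ has degree at most $1$, vanishes at $\omega$, and equals $D(1+by)$ at $\omega'$. As $w'\le2w^2$,

$$\nu(u^2\ell^2)=b^2\nu(\pi^2)+w'D^2(1+by)^2\le b^2E^2+2y^2(1+by)^2 .$$

For $b=-2y^3/(2y^4+E^2)$ the right side equals $2y^2E^2/(2y^4+E^2)\le E/\sqrt2$. The bound on $b$ follows from $2x^3\le2x^4+1$ with $x=|y|E^{-1/2}$. ∎

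**Lemma 5.** *The estimate (2) holds.*

*Proof.* Scale $A$ so that $S=1$. Lemmas 1 and 2 give $\omega_k\le\frac43$ and $\tau_k<3$ for all $k$, and $\rho_k<3$ for $k\ge2$.

Suppose that $k$ is the first index with $\tau_k>\gamma:=14g^{-k/9}$. Then $\gamma<3$, so $k\ge3$. Also $\omega>\gamma/2$ and $\rho>\gamma/4$. Apply Lemma 4 with $E=g^{1/3}\gamma^2$. It gives $|b|\le1/\gamma$ and $\nu(u^2\ell^2)\le\frac34\gamma^2$. Put

$$f=\tau^2/u-u\ell .$$

Since $\nu(\ell)=1$,

$$\nu(f^2)=\nu(u^2\ell^2)-\tau^2<-\tfrac14\gamma^2.\tag{13}$$

We now apply Lemma 3 to $F=f^2$. On the interval $[-1,\omega/2]$ we have $\omega/2\le|u|<3$ and $|\lambda-\rho|<4$, so $|\ell|\le7/\gamma$. Since $\tau\le2\omega$, on this interval

$$|f|\le8\omega+\frac{21}\gamma\le\frac{60}\gamma,\qquad |f'|\le16+\frac7\gamma+\frac3\gamma\le\frac{60}\gamma .$$

Thus $F(0)\le3600/\gamma^2$. The quotient $(F(\lambda_i)-F(0))/\lambda_i$ is at least $-7200/\gamma^2$ if $\lambda_i\le\omega/2$, and at least $-4F(0)/\gamma$ otherwise. We may therefore take $\Lambda=21600/\gamma^3$. Further,

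$$\varepsilon\le3g^{(2-k)/3}=3g^{2/3}(\gamma/14)^3\le\gamma^3/800,$$

so $\varepsilon\Lambda\le27\le3600/\gamma^2$. Lemma 3 yields

$$\nu(f^2)\ge-\frac52\left(\frac{\gamma^2}{200}\right)^2\frac{3600}{\gamma^2}=-\frac9{40}\gamma^2,$$

contradicting (13). ∎

We can now prove the four parts of the basic theorem.

1: This follows from Lemmas 1 and 2, since $\rho_k$ and $\omega_k$ are positive.

2: Only (3) remains. Let $\delta=\min_i|\lambda_i-\omega|$, and let $\lambda_+$ be the least positive eigenvalue. Lemma 1 applies to $A-\sigma B$ for every $\sigma\in[0,\lambda_+)$. Hence $\omega\ge\lambda_+$, and so $\delta\le\omega$. With $u_i=\lambda_i-\omega$,

$$\frac1{\tau^2}=\frac1{\omega^2}+\sum_i\nu_i\lambda_i\frac{\omega-u_i}{\omega^2u_i^2}\le\frac1{\delta^2}\left(1+\frac{2\rho}\omega\right)\le\frac{4\rho}{\omega\delta^2}.$$

Thus $\delta^2\le8\rho\tau$. Since $\rho_k<3S$ for $k\ge2$, this is the first estimate.

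For the second, note that

$$\omega(\hat\rho-\omega)=\hat\nu(\lambda u)-\tau^2,\qquad \hat\nu(\lambda u)^2\le\hat\nu(\lambda)\,\hat\nu(\lambda u^2)=\hat\rho\rho\tau^2 .$$

Using $\tau,\hat\rho\le2\omega\le4\rho$, we get

$$|\hat\rho-\omega|\le2\sqrt{\rho\tau}+2\tau\le6\sqrt{\rho\tau}.$$

As $\tau^2\le4\rho\tau$, (5) gives $|\hat c|\le36\rho\tau\le108S\tau$.

3: We have $\tau_k\to0$ and

$$|\xi_{k+1,i}|=\frac{\tau_k}{|\lambda_i-\omega_k|}|\xi_{k,i}|.\tag{14}$$

Since $\omega_k>0$, the components with $\lambda_i<0$ tend to zero. As $\nu_k(1)=1$, the sequence $x_k$ is bounded. Therefore

$$\rho_{k+1}-\omega_k=\pm\tau_k(Bx_k,x_{k+1})=O(\tau_k).$$

By (5) and (6), also $\omega_{k+1}-\rho_{k+1}=O(\tau_k)$. Since $\sum\tau_k<\infty$, the sequences $\omega_k$ and $\rho_k$ have a common limit $\lambda_*$.

By (14), all components with $\lambda_i\ne\lambda_*$ tend to zero. Thus $\lambda_*$ is an eigenvalue whose weight tends to $1$, and it is of positive type. The condition $(Bx_{k+1},x_k)\ge0$ makes the sign of its component eventually constant, so $x_k$ converges.

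4: Put $e_k^2=\sum_{\lambda_i\ne\lambda_*}\xi_{k,i}^2$. For large $k$, $e_k$ is comparable to $\|x_k-z\|$. We have $\rho_k-\lambda_*=O(e_k^2)$ and $c_k=O(e_k^2)$. Apply (14) first to $\lambda_*$ and then to the other eigenvalues. This gives

$$e_{k+1}=O(|\omega_k-\lambda_*|\,e_k).\tag{15}$$

By (6), $\omega_k-\lambda_*=O(e_k)$, so the convergence is at least quadratic.

Let $\eta$ be the least distance from $\lambda_*$ to another eigenvalue with $\xi_{1,i}\ne0$. By (14), the components at greater distance are $o(e_k)$. Hence

$$t_k=\sum_{|\lambda_i-\lambda_*|=\eta}\nu_{k,i}(\lambda_i-\lambda_*)^3+o(e_k^2).$$

This sum has at most two terms. They have opposite signs only if $\lambda_*\pm\eta$ are both eigenvalues of positive type. Otherwise $|t_k|=(\eta^3+o(1))e_k^2$, and (1) gives $|\omega_k-\rho_k|\le2c_k^2/|t_k|=O(e_k^2)$. Then (15) gives cubic convergence. ∎

## 4. THE PROOFS OF THE OTHER RESULTS

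*Proof of Theorem 1.* By continuity it suffices to find one vector $x$ with $(Bx,x)=1$ and $t^2+4c^3<0$.

Suppose first that there is a nonreal eigenvalue. The real and imaginary parts of an eigenvector span an invariant plane. The form $B$ is nondegenerate on this plane, and it is indefinite there because the eigenvalue is not real. Choose $x$ in the plane with $(Bx,x)=1$. Then $x,d$ is a $B$-orthogonal basis of the plane, and $c<0$. The restriction of $B^{-1}A-\rho I$ has characteristic polynomial $y^2-(t/c)y-c$. Its roots are nonreal, so $t^2+4c^3<0$.

Now suppose that all eigenvalues are real. If the signs of $(Bz_i,z_i)$ changed only once along the ordered spectrum, some $\pm(A-\sigma B)$ would be positive definite. So there are eigenvalues $\mu_1<\mu_2<\mu_3$ with alternating signs. For real $\rho$ and $c$ put $y_i=\mu_i-\rho$ and

$$\nu_i=\frac{c+y_jy_l}{(y_i-y_j)(y_i-y_l)},\qquad\{i,j,l\}=\{1,2,3\}.$$

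By Lagrange interpolation, $\sum\nu_iy_i^m$ equals $1,0,c$ for $m=0,1,2$. For $m=3$ it equals

$$t=(y_1+y_2+y_3)c+y_1y_2y_3 .$$

These weights come from a real vector $x$ whenever they have the prescribed signs. Their denominators have signs $(+,-,+)$.

For the pattern $(-,+,-)$, fix $\rho$ and let $c\to-\infty$. All numerators become negative, and $t=O(|c|)$, so eventually $t^2+4c^3<0$. For the pattern $(+,-,+)$, take $\rho<\mu_1$ and $c=-y_1y_2y_3/(y_1+y_2+y_3)$. All numerators are positive, $t=0$, and $c<0$. ∎

*Proof of Theorem 2.* We use the normalization and notation of Section 3, with $\omega=\rho$. Scale one step so that $\rho=1$. The Cauchy–Schwarz inequality gives $M\ge(1+Y)^2$. Thus $X\ge1+Y+Y^2>0$, and the step is possible. Also

$$X/\hat\rho=(M-Y)^2/M\ge M-2Y\ge1 .$$

In unscaled form, $\tau_k^2\rho_{k+1}\le\rho_k^3$.

Let $p_k=\sum_{\lambda_i<0}|\nu_{k,i}|$, and let $\lambda_-$ be the largest negative eigenvalue. By (5),

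$$\rho_{k+1}p_{k+1}\le\left(\frac{\rho_k}{\rho_k+|\lambda_-|}\right)^2\rho_kp_k .$$

Now $\rho_k-\lambda_+=\nu_k(\lambda-\lambda_+)\ge0$, and $\rho_k\le(1+2p_k)S$. It follows in turn that $p_k$ is bounded, that $\rho_k$ is bounded, and that $p_k\to0$ geometrically.

We can now follow the argument of Parlett and Kahan, with summable errors. The Cauchy–Schwarz inequality with weights $|\nu_{k,i}|$, applied to $1=\nu_k(u\cdot u^{-1})$, gives

$$c_{k+1}+(\rho_{k+1}-\rho_k)^2=\tau_k^2\le(1+2p_{k+1})\sum_i|\nu_{k,i}|u_i^2=c_k+O(p_k+p_{k+1}).$$

Hence $c_k$ and $\tau_k^2$ have a common limit $\kappa^2$, with $\kappa\ge0$, and $\rho_{k+1}-\rho_k\to0$. Moreover,

$$\sum_i|\nu_{k,i}|\left(u_i-\tau_k^2/u_i\right)^2=c_k-\tau_k^2+O(p_k+p_{k+1})\to0 .$$

The $u_i$ are bounded, so $\nu_{k,i}(u_i^2-\tau_k^2)^2\to0$ for each $i$. Every limit point of $\nu_k$ is therefore a probability measure supported at distance $\kappa$ from its mean. It is a unit mass if $\kappa=0$, and a pair of equal masses if $\kappa>0$.

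Only finitely many means are possible. Since $\rho_{k+1}-\rho_k\to0$, the sequence $\rho_k$ converges, and then so does $\nu_k$. If $\kappa=0$, then $x_k$ converges as in part 3 above, and (15) with $\omega_k=\rho_k$ gives cubic convergence. If $\kappa>0$, we are in the second case of the theorem.

It remains to show that this case has measure zero. We may restrict attention to vectors with nonzero projection on every eigenspace. On these, the map from $x_1$ to its weights is a submersion into the hyperplane $\sum\nu_i=1$. On that hyperplane RQI acts by a rational map $\Phi$.

Let $\nu_*$ be the limit, with equal masses at $\lambda',\lambda''=\rho_*\mp\kappa$. The number $\rho_*$ is not an eigenvalue, since by (14) its weight would grow without bound. So $\Phi$ is smooth near its fixed point $\nu_*$. On the invariant line of measures supported on $\{\lambda',\lambda''\}$, it cubes the ratio of the two weights. To first order it multiplies each remaining weight by $\kappa^2/(\lambda_i-\rho_*)^2$, which is positive and different from $1$.

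Thus $\Phi$ is a local diffeomorphism, and $\nu_*$ is a hyperbolic fixed point with the multiplier $3$. By the stable manifold theorem, the points whose orbits stay near $\nu_*$ lie in a submanifold of positive codimension. The Jacobian determinant of $\Phi$ is a nonzero rational function, so preimages of null sets are null. Taking the union over all iterated preimages, and over the finitely many $\nu_*$, completes the proof. ∎

*Proof of the corollary.* Changing the signs of both matrices if necessary, assume $(J_1)_{11}=1$. Since $J_{k+1}T_{k+1}=L_kJ_kT_kL_k^{-1}$ is lower Hessenberg and $T_{k+1}$ is symmetric, all $T_k$ are tridiagonal. From (4),

$$(T_k-\omega_kJ_k)H_k=L_k^TJ_{k+1},$$

and the first column of the right side is a nonzero multiple of $J_ke_1$.

Put $P_k=H_1\cdots H_{k-1}$. It follows that $(T_1-\omega_kJ_1)P_{k+1}e_1$ is a nonzero multiple of $J_1P_ke_1$. For the vector $P_ke_1$ we have $d_k=\pm(T_k)_{12}P_ke_2$, and $\pi$ is the characteristic polynomial of the leading $2\times2$ block of $J_kT_k$. By induction, the vectors $P_ke_1$ are, up to sign, the iterates of Algorithm I for $(T_1,J_1)$, with the same shifts.

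The proofs of (2) and (3) at a given index use only the steps up to that index. Hence, for $k\ge3$,

$$(T_k)_{12}^2=|c_k|\le108\cdot14\,S^2q^{k-1}\le39^2S^2q^{k-1}.\qquad∎$$
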